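# A Short Proof of the Local Minimax Theorem for Multiple Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $J$ be a $C^1$ functional on a real Hilbert space and $L$ a closed subspace. For unit vectors $v\perp L$ near $v_0$, let $p(v)$ be a local maximum point of $J$ on the half space $L+\mathbb R_+v$. The local minimax theorem of Li and Zhou asserts that $p(v_0)$ is a critical point if $p$ is continuous at $v_0$, $p(v_0)\notin L$, and $v_0$ is a local minimum point of $J\circ p$. We prove it in a few lines, under exactly these hypotheses. The proof rests on one observation in which neither $L$ nor $p$ appears: a noncritical local maximum point on a subspace remains a local maximum point when the ray of steepest descent is added to the subspace. No step-size estimate, derivative of $J\circ p$, or limit of the components of $p(v)$ is needed. The same observation gives the existence theorem and the step-size lemma of Li and Zhou under their original hypotheses. An example shows that the local minimax theorem fails if $J$ is merely differentiable.

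**Keywords.** Saddle point, Local minimax, Peak selection, Nehari manifold

**AMS(MOS) subject classifications.** 58E05, 58E30, 49J35

**Abbreviated title.** A Short Proof of the Local Minimax Theorem

## 1 Introduction

The equilibria of a variational system are the solutions of

$$J'(u)=0, \tag{1.1}$$

where $J$ is a $C^1$ functional on a Hilbert space $H$. Stable equilibria can be reached by minimizing $J$. Unstable ones are typically saddle points, and a descent method can find them only after the unstable directions have been removed by a constraint. One must then prove that a constrained minimum point solves (1.1). This note is concerned with that step.

The use of such a constraint goes back to Nehari [10]. Following the numerical methods of Choi-McKenna [1] and Ding-Costa-Chen [2], Li-Zhou [7] gave it a local form. One selects a local maximum point $p(v)$ of $J$ on each half space $L+\mathbb R_+v$ and then minimizes $J(p(v))$ locally. Their main result, Theorem 2.1 below, says that this produces a critical point, provided that $p$ is continuous at the minimum point and the selected peak is not in $L$. Since $p$ need not be differentiable, the chain rule is unavailable.

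The proof in [7] passes through a step-size lemma. That lemma builds a product neighborhood of the peak, estimates a chord of the unit sphere, and locates the components of a perturbed peak in the neighborhood. Liu-Xie-Yi [8, Lemmas 2.1–2.4], who allow $v\notin L^\perp$, arrange the argument as an orthogonality relation, a chord estimate, the continuity of the components of $p(v)$, and a descent lemma. Grumiau-Troestler [6, Lemma 2.1 and Remark 2.2] obtain the conclusion for more general cones. They use a deformation lemma with three nested radii, together with a geometric condition on the cones that is verified separately.

Other arguments have been given under additional assumptions. For locally Lipschitz $p$, a Taylor expansion gives the derivative of $J\circ p$ along a curve [9, Lemma 3.2]. For functionals with a unique global maximum point on each half space, Szulkin-Weth [12] showed that $J\circ p$ is $C^1$ by a two-sided mean value estimate. Galant-Weth [5] recently treated a class of this kind with $\dim L<\infty$. The shortest argument that we know concerns $L=\{0\}$. It is due to Figueiredo-Ramos Quoirin-Silva [4] and is presented in [11, Proposition 2.12]. There the perturbed peak is written as $t_s(u+sh)$, the limit $t_s\to1$ is noted, and $J'$ is integrated from $t_su$ to $t_s(u+sh)$.

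In all these arguments the estimate of $J$ is tied to the perturbed peak. Our proof separates the two, and has two elements:

(1) *A fact about $J$ alone.* Let $u$ be a local maximum point on a subspace $E$, with $\nabla J(u)\ne0$. Near $u$, every point reached from $E$ by a step along $-\nabla J(u)$ is lower than $u$.

(2) *A fact about half spaces alone.* Take $E=L\oplus\mathbb Rv_0$ and turn $v_0$ toward $-\nabla J(u)$. Every point of the turned half space outside $L$ is reached from $E$ by such a step.

Thus it is enough to know that the perturbed peak is near $u$.

The comparison of a perturbed peak with a point of the unperturbed half space is due to Li-Zhou [7, (2.1)], and it also underlies [4, 6, 11, 12]. Element (1) is a form of the familiar sufficient condition for a constrained maximum with a nonzero multiplier. Our contribution is the reduction of the theorem to this fact. The gain is one of economy, and Theorems 2.1 and 2.2 themselves are not new. For $L=\{0\}$, the argument in [4, 11] is about as short as ours. It can be adapted to a general $L$ by following both the coefficient and the $L$-component of the peak to their limits. The proof below follows neither, and it is the simplest proof of the full theorem known to us.

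Section 2 contains the lemma, the local minimax theorem and the existence theorem. In Section 3 we recover the descent estimate used by the minimax algorithm. Section 4 gives two examples on the regularity assumptions.

## 2 A Half Space Lemma and Local Min-Max Theorems

Throughout, $H$ is a real Hilbert space, $J\in C^1(H,\mathbb R)$, and $L\neq H$ is a closed subspace of any dimension. Write $S_{L^\perp}$ for the unit sphere of $L^\perp$ and $d(u,L)$ for the distance from $u$ to $L$. For $v\in S_{L^\perp}$ put

$$[L,v]=\{x+tv:\ x\in L,\ t\ge0\}.$$

Note that $d(x+tv,L)=t$ for such $x$ and $t$.

**DEFINITION 2.1** ([7]). *A* peak selection *of $J$ w.r.t. $L$ is a map $p:S_{L^\perp}\to H$ such that each $p(v)$ is a local maximum point of $J$ on $[L,v]$. A map with this property that is defined on a neighborhood of $v_0$ in $S_{L^\perp}$ is a* local peak selection *at $v_0$.*

All the calculus is in the following lemma. The local minimax theorem needs only the case $\delta=0$.

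**LEMMA 2.1.** *Let $u$ be a local maximum point of $J$ on a subspace $E$, and let $0\le\delta<\|\nabla J(u)\|$. Then $w=-\nabla J(u)/\|\nabla J(u)\|$ is orthogonal to $E$, and*

$$J(y+\tau w)<J(u)-\delta\tau \tag{2.1}$$

*whenever $y\in E$, $\tau>0$ and $y+\tau w$ is close enough to $u$.*

*Proof.* The derivative of $J$ along $E$ vanishes at $u$, so $w\perp E$. Take a ball $B$ centered at $u$ such that $J\le J(u)$ on $B\cap E$ and $\langle\nabla J,w\rangle<-\delta$ on $B$. If $y+\tau w\in B$, then by Pythagoras' theorem the segment from $y$ to $y+\tau w$ lies in $B$. Hence

$$J(y+\tau w)<J(y)-\delta\tau\le J(u)-\delta\tau. \qquad\blacksquare$$

**THEOREM 2.1** ([7, Theorem 2.1]). *Let $p$ be a local peak selection of $J$ w.r.t. $L$ at $v_0\in S_{L^\perp}$. Assume that (i) $p$ is continuous at $v_0$, (ii) $d(p(v_0),L)>0$, and (iii) $J\circ p$ has a local minimum on $S_{L^\perp}$ at $v_0$. Then $\nabla J(p(v_0))=0$.*

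*Proof.* By (ii), $u=p(v_0)$ is interior to $[L,v_0]$ in $E=L\oplus\mathbb Rv_0$, so it is a local maximum point of $J$ on $E$. Suppose $\nabla J(u)\ne0$. With $w\perp E$ as in Lemma 2.1, put

$$v_\theta=\cos\theta\,v_0+\sin\theta\,w\in S_{L^\perp}. \tag{2.2}$$

For small $\theta>0$, the point $p(v_\theta)\in[L,v_\theta]$ is close to $u$ by (i), and so is not in $L$. Thus, for some $x\in L$ and $t>0$,

$$p(v_\theta)=\underbrace{x+t\cos\theta\,v_0}_{\in E}+\underbrace{t\sin\theta}_{>0}\,w. \tag{2.3}$$

Lemma 2.1 with $\delta=0$ gives $J(p(v_\theta))<J(u)$, contrary to (iii). $\blacksquare$

**REMARK 2.1.** Maximality was used only at $v_0$. For $v\ne v_0$ we used only that $p(v)\in[L,v]$. Conditions (i) and (iii) were used only along the arc (2.2).

We turn to the existence of a minimum point.

**DEFINITION 2.2.** *$J$ satisfies the* Palais-Smale (PS) condition *if every sequence $\{u_n\}$ for which $J(u_n)$ is bounded and $\nabla J(u_n)\to0$ has a convergent subsequence.*

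As in [7], we use Ekeland's variational principle [3] in the following form. *If $\psi$ is continuous and bounded below on a nonempty complete metric space $(X,\rho)$, then for every $\varepsilon>0$ there is $a\in X$ such that $\psi(a)\le\inf_X\psi+\varepsilon$ and $\psi(v)\ge\psi(a)-\varepsilon\rho(v,a)$ for all $v\in X$.*

**THEOREM 2.2** ([7, Theorem 2.2]). *Let $J$ satisfy the (PS) condition and let $p$ be a peak selection of $J$ w.r.t. $L$. Assume that (i) $p$ is continuous, (ii) $d(p(v),L)\ge\alpha>0$ for all $v\in S_{L^\perp}$, and (iii) $c=\inf_{S_{L^\perp}}J\circ p>-\infty$. Then there is $v_0\in S_{L^\perp}$ with $J(p(v_0))=c$ and $\nabla J(p(v_0))=0$.*

*Proof.* Apply Ekeland's principle to $J\circ p$ on $S_{L^\perp}$ with $\varepsilon=1/n$. Call the resulting point $a_n$, and put $u_n=p(a_n)$.

Suppose $0<\delta<\|\nabla J(u_n)\|$. As in the preceding proof, (2.2) and (2.3) hold with $a_n$ in place of $v_0$, and now $t\ge\alpha$. Since $\|v_\theta-a_n\|\le\theta$, the choice of $a_n$ and Lemma 2.1 give

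$$-\frac{\theta}{n}\le J(p(v_\theta))-J(u_n)<-\delta\alpha\sin\theta$$

for all small $\theta>0$. Dividing by $\theta$ and letting $\theta\to0$, we get $\delta\le1/(n\alpha)$. Therefore $\|\nabla J(u_n)\|\le1/(n\alpha)$.

Since also $J(u_n)\to c$, a subsequence of $\{u_n\}$ converges to a critical point $u$ with $J(u)=c$. Let $Q$ be the orthogonal projection onto $L^\perp$. By (ii), $\|Qu\|\ge\alpha$, so along this subsequence

$$a_n=\frac{Qu_n}{\|Qu_n\|}\to v_0:=\frac{Qu}{\|Qu\|}.$$

By (i), $p(v_0)=u$. $\blacksquare$

**REMARK 2.2.** The passage from a descent inequality to existence follows [7], with Lemma 2.1 in place of the step-size lemma. The choice $L=\{0\}$ gives [7, Corollary 2.1].

## 3 A Descent Property of the Minimax Algorithm

An iteration of the algorithm in [7] turns the current direction along the arc (2.2) and looks for a new peak near the old one. The ball in Lemma 2.1 depends on neither the angle nor the selection. Hence the energy decreases at every point of the new half space that lies in this ball and outside $L$, whether or not that point is a peak.

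**THEOREM 3.1.** *Let $v_0\in S_{L^\perp}$, let $u\notin L$ be a local maximum point of $J$ on $[L,v_0]$, and let $0\le\delta<\|\nabla J(u)\|$. Define $v_\theta$ by (2.2), with $w=-\nabla J(u)/\|\nabla J(u)\|$.*

*(a) There is $r>0$ such that*

$$J(z)<J(u)-\delta\,d(z,L)\sin\theta \tag{3.1}$$

*for all $0<\theta<\pi$ and all $z\in[L,v_\theta]\setminus L$ with $\|z-u\|<r$.*

*(b) Suppose also that $u=p(v_0)$ for a local peak selection $p$ that is continuous at $v_0$, and that $0<\alpha<d(u,L)$. Then, for all small $\theta>0$,*

$$J(p(v_\theta))-J(p(v_0))<-\alpha\delta\|v_\theta-v_0\|. \tag{3.2}$$

*Proof.* (a) Decompose $z$ as in (2.3), with $t=d(z,L)>0$. Then apply Lemma 2.1 with $E=L\oplus\mathbb Rv_0$ and $\tau=t\sin\theta$.

(b) For small $\theta>0$ we may take $z=p(v_\theta)$ in (3.1). It remains to note that $\sin\theta=\cos(\theta/2)\|v_\theta-v_0\|$ and that $d(p(v_\theta),L)\cos(\theta/2)\to d(u,L)>\alpha$ as $\theta\to0$. $\blacksquare$

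**REMARK 3.1.** For $0<\theta<\pi/2$ and $s=\tan\theta$ we have $v_\theta=(v_0+sw)/\|v_0+sw\|$. Thus part (b) is the step-size lemma [7, Lemma 2.1].

## 4 Examples

One might hope to shorten the proof further by expanding $J$ to first order at $p(v_0)$, as can be done for Lipschitz selections. The following examples show that this does not give the full theorem.

Let $H=\mathbb R^2$, $L=\{0\}$ and $v_0=(1,0)$. Near $v_0$ we prescribe

$$J\big((1+\xi)(\cos\eta,\sin\eta)\big)=f(\xi,\eta),$$

and we extend $J$ to the plane by a smooth cut-off. The peaks near $v_0$ correspond to the local maximum points of $f(\cdot,\eta)$.

**EXAMPLE 4.1.** Let $f(\xi,\eta)=\xi\eta-\xi^4/4$. The only maximum point of $f(\cdot,\eta)$ is $\xi=\eta^{1/3}$, and the maximum value is $\frac34|\eta|^{4/3}\ge0$. All hypotheses of Theorem 2.1 hold and $J$ is smooth, but the selection is not Lipschitz at $v_0$.

**EXAMPLE 4.2.** Let $f(0,0)=0$ and otherwise

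$$f(\xi,\eta)=\eta-\xi^2+\frac{4\xi^2\eta^2}{\xi^4+\eta^2}.$$

This function is smooth away from the origin. The fraction lies between $0$ and $4\xi^2$, so $f$ is Fréchet differentiable at the origin, with gradient $(0,1)$.

The function $f(\xi,0)=-\xi^2$ has its maximum at $\xi=0$. For $\eta\ne0$, the substitution $\xi^2=r|\eta|$ gives

$$f=\eta+|\eta|\,\phi(r),\qquad \phi(r)=\frac{4r}{1+r^2}-r.$$

Since $\phi(1)=1$ and $\phi(r)\to-\infty$ as $r\to\infty$, the function $\phi$ attains its maximum over $[0,\infty)$ at some $r_*$, and $\phi(r_*)\ge1$. Therefore

$$p(\cos\eta,\sin\eta)=\big(1+\sqrt{r_*|\eta|}\,\big)(\cos\eta,\sin\eta)$$

is a continuous local peak selection at $v_0$. Along it, $J=\eta+\phi(r_*)|\eta|\ge0=J(p(v_0))$. Conditions (i)–(iii) of Theorem 2.1 hold and $J$ is differentiable everywhere, yet $\nabla J(p(v_0))=(0,1)$.

So a proof of Theorem 2.1 has to use more than the differentiability of $J$. In the proof above, the continuity of $\nabla J$ enters exactly once, in the choice of the ball $B$.

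## References

[1] Y. S. Choi and P. J. McKenna, A mountain pass method for the numerical solution of semilinear elliptic problems, *Nonlinear Anal.* 20 (1993), 417–437.

[2] Z. Ding, D. Costa and G. Chen, A high linking method for sign changing solutions for semilinear elliptic equations, *Nonlinear Anal.* 38 (1999), 151–172.

[3] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.

[4] G. M. Figueiredo, H. Ramos Quoirin and K. Silva, Ground states of elliptic problems over cones, arXiv:2011.07615.

[5] D. Galant and T. Weth, Normalized solutions of Nehari-Pankov type to mass-supercritical indefinite variational problems, arXiv:2601.10941.

[6] C. Grumiau and C. Troestler, Convergence of a mountain pass type algorithm for strongly indefinite problems and systems, arXiv:1301.1456.

[7] Y. Li and J. Zhou, A minimax method for finding multiple critical points and its applications to semilinear PDEs, *SIAM J. Sci. Comput.* 23 (2001), 840–865.

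[8] W. Liu, Z. Xie and W. Yi, Nonmonotone local minimax methods for finding multiple saddle points, arXiv:2109.01865.

[9] W. Liu, Z. Xie and W. Yi, Normalized Wolfe-Powell-type local minimax method for finding multiple unstable solutions of nonlinear elliptic PDEs, arXiv:2108.05102.

[10] Z. Nehari, On a class of nonlinear second-order differential equations, *Trans. Amer. Math. Soc.* 95 (1960), 101–123.

[11] D. S. Pereira, H. Ramos Quoirin, J. R. Santos Júnior and K. Silva, Nehari type characterizations of the mountain pass level on cones, arXiv:2611.28326.

[12] A. Szulkin and T. Weth, Ground state solutions for some indefinite variational problems, *J. Funct. Anal.* 257 (2009), 3802–3822.
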